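# A One-Half Law for the Prediction Intervals of Wasserstein Generative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much coverage the criterion of Wasserstein generative regression (WGR) guarantees for its prediction intervals. WGR combines the Wasserstein distance between joint distributions with a least squares loss on the mean of the generator. The first loss alone guarantees no coverage. We show that the two together guarantee one half. For a continuous predictor and any continuous scalar response, the worst limiting coverage along minimizing sequences is at most half the nominal level, and it tends to exactly $1/2$ as that level tends to one. With Gaussian errors, the guaranteed coverage of a 95% interval lies between 45.6% and 47.5%. We also prove a non-asymptotic lower bound for every fitted generator, and construct ReLU networks with negligible errors whose limiting coverage is at most $1/2$. Regularizing $k$ conditional moments leaves a coverage deficit of exact order $1/k$. Vector responses are also treated.

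**Keywords:** Conditional generator, coverage probability, mean-preserving mixtures, prediction intervals, Wasserstein distance.

## 1 Introduction

A conditional generator produces samples of a response $Y$ at a given value of a predictor $X$. Quantiles of these samples form a prediction interval, and this is a principal reason for preferring a generator to a point predictor.

Conditional Wasserstein GANs train the generator by matching the joint distribution of $(X,Y)$ (Liu et al., 2021). Song et al. (2023) added a least squares loss on the generator's conditional mean and called the method Wasserstein generative regression. Ohayon et al. (2021) used a related criterion for denoising. Song et al. bounded the regression error and the error in the joint distribution, and studied coverage by experiment. On their CT data, the added loss raised the coverage of 95% intervals from 0.48 to 0.96. On their localization data, the coverage of WGR ranged from 0.58 to 0.89.

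It is known that joint convergence does not imply conditional convergence (Chemseddine et al., 2024). Even a deterministic function of $X$ can approximate the joint distribution if it oscillates quickly (Ohayon et al., 2024). Such examples have the wrong conditional mean, so the WGR criterion excludes them. Bendel et al. (2023) showed that a squared loss on a finite average of generated samples favors mode collapse, but their result treats that loss without the Wasserstein term. The recent guarantees of Chai et al. (2026) concern the energy score, which measures conditional error directly. None of these results says what the two WGR losses guarantee together.

We answer this question for coverage. A rapidly oscillating generator can assign different components of a mixture to neighboring values of $x$. The Wasserstein term sees only the mixture, and the least squares term sees only the means of its components. Our main idea is to minimize coverage over all mixtures whose components have a common mean. For intervals spanning the whole generated range, the minimum is $1/2$, whatever the true continuous distribution may be.

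We draw four conclusions. First, the guaranteed coverage at nominal level $1-\alpha$ is at most $(1-\alpha)/2$ and tends to $1/2$ as $\alpha\downarrow0$. Second, under regularity conditions, every generator has coverage at least $(1-\alpha)/2$, up to its two estimation errors and a term of order $\alpha^2\log(1/\alpha)$. To our knowledge this is the first coverage guarantee for uncalibrated WGR intervals. Third, regularizing higher moments, as Song et al. suggest, closes the gap at rate $1/k$ and no faster. Finally, the factor one half persists for vector responses.

Section 2 defines the guaranteed coverage, Section 3 states the results, and Section 4 evaluates them in examples. The proofs are in the appendices.

## 2 Method

### 2.1 Conditional generators and prediction intervals

Let $(X,Y)\in\mathcal X\times\mathbb R^q$, where $\mathcal X\subseteq\mathbb R^d$. Write $P_x$ for the law of $Y$ given $X=x$ and $\mu(x)$ for its mean. Let $\eta\in\mathbb R^m$ be noise independent of $X$.

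A generator is a Borel map $g$ with $\mathbb E\|g(X,\eta)\|<\infty$. We write $Q_{g,x}$ for the law of $g(x,\eta)$, $\mu_g(x)$ for its mean, and $P_{X,g}$ for the law of $(X,g(X,\eta))$. If $\eta$ has no atoms, every probability kernel is realized by a Borel map $g$ (Kallenberg, 2002, Lemma 3.22). A generator of $P_x$ is denoted by $g^*$.

For a law $Q$ on $\mathbb R$ with left-continuous quantile function $F_Q^{-1}$, put
$$I_\alpha(Q)=[F_Q^{-1}(\alpha/2),\,F_Q^{-1}(1-\alpha/2)],\qquad 0<\alpha<1.$$
In any dimension, $I_0(Q)$ denotes the closed convex hull of the support of $Q$. The conditional and marginal coverage probabilities are
$$\mathrm{cp}_\alpha(g,x)=P_x\{I_\alpha(Q_{g,x})\},\qquad \mathrm{CP}_\alpha(g)=\mathbb E\,\mathrm{cp}_\alpha(g,X).$$

### 2.2 Objective function and guaranteed coverage

For positive weights, the population WGR objective is
$$L(g)=\lambda_wW_1(P_{X,g},P_{X,Y})+\lambda_\ell\,\mathbb E\|Y-\mu_g(X)\|^2,$$
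where $W_1$ is the 1-Wasserstein distance. Call a sequence $(g_n)$ *WGR-consistent* if
$$W_1(P_{X,g_n},P_{X,Y})\to0\quad\text{and}\quad\mathbb E\|\mu_{g_n}(X)-\mu(X)\|^2\to0.\tag{1}$$
When $\mathbb E\|Y\|^2<\infty$, these are exactly the minimizing sequences of $L$. Define the *guaranteed coverage* by
$$\mathcal C_\alpha=\inf\Big\{\liminf_{n\to\infty}\mathrm{CP}_\alpha(g_n):(g_n)\text{ is WGR-consistent}\Big\}.$$
If an estimator $\hat g_n$ satisfies (1) in probability, a subsequence argument gives $\mathrm{CP}_\alpha(\hat g_n)\ge\mathcal C_\alpha-o_P(1)$.

## 3 Error analysis and coverage

### 3.1 Error decomposition

Let $\nu$ be an atomless law on $\mathbb R$ with mean $\mu$. Define
$$G(y)=\int_{[\mu\wedge y,\,\mu\vee y]}|z-\mu|\,\nu(dz),\qquad T_\nu(y)=\nu\{z:G(z)\le G(y)\}.$$
Thus $T_\nu(y)$ is the probability of the interval that has $y$ as one endpoint and on which $\nu$ has mean $\mu$. If $\nu$ is symmetric with distribution function $F$, then $T_\nu=|2F-1|$.

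For $s,\rho\ge0$, let
$$h_\rho(s)=\begin{cases}2(s-\rho),&s\le\rho,\\ s-\rho^2/s,&s>\rho.\end{cases}$$
This function is increasing and concave in $s$, decreasing in $\rho$, and 2-Lipschitz in each variable.

**Lemma 1.** *Let $M$ be a law with finite mean, carried by a closed interval $I$. Put $S=\int T_\nu\,dM$ and $\delta=\operatorname{mean}(M)-\mu$.*

1. *$T_\nu$ is uniformly continuous, and $T_\nu(Z)$ is uniform on $[0,1]$ when $Z\sim\nu$.*
2. *If $\delta=0$, then $\nu(I)\ge S$.*
3. *If $T_\nu$ is $\Lambda$-Lipschitz, then $\nu(I)\ge h_{\Lambda|\delta|}(S)$.*

Part 2 explains the constant $1/2$. It bounds coverage by a linear functional of $M$, and this functional averages to $1/2$ over any mixture that equals $\nu$.

The nested intervals behind $T_\nu$ are those of the two-point disintegration studied by Pinelis (2009), who proved it optimal in several senses. Part 2 is an optimality statement of the same kind. Its application to coverage and the stability bound in part 3 appear to be new.

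For a law $Q$ on $\mathbb R$, let $Q^\alpha$ be the trimmed law, that is, the law of $F_Q^{-1}(U)$ with $U$ uniform on $[\alpha/2,1-\alpha/2]$.

**Lemma 2.** *Let $0<\alpha<1$ and $\kappa=\alpha/\{2(1-\alpha)\}$. Suppose $T=T_{\nu^\alpha}$ is $\Lambda$-Lipschitz. Choose $b\ge|\operatorname{mean}(\nu^\alpha)-\mu|$ and $r>0$ with $\rho:=\Lambda(b+\kappa r)\le1$, and set*
$$\Phi(y)=h_\rho(T(y))-\alpha h_\rho(1)-2\Lambda(|y-\mu|-r)_+.$$
*Then every law $Q$ with finite mean satisfies*
$$\nu\{I_\alpha(Q)\}\ge\frac{1-\alpha}{2}-\mathcal E_1-\mathcal E_2-\mathcal E_3-\mathcal E_4,$$
*where*
$$\begin{aligned}
\mathcal E_1&=(1-\alpha)\rho^2\{3/2+\log(1/\rho)\},&\mathcal E_2&=2\Lambda\int(|y-\mu|-r)_+\,d\nu,\\
\mathcal E_3&=\int\Phi\,d(\nu-Q),&\mathcal E_4&=2\Lambda|\operatorname{mean}(Q)-\mu|.
\end{aligned}$$

The terms $\mathcal E_1$ and $\mathcal E_2$ come from trimming, and $\mathcal E_4$ is a regression error. The term $\mathcal E_3$ is signed and linear in $Q$. Its average over $x$ can therefore be controlled by the joint Wasserstein distance.

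### 3.2 Coverage bounds

We use three conditions.

**Condition 1.** $\mathbb E\|(X,Y)\|<\infty$, and the laws of $X$ and $\eta$ have no atoms. Each $P_x$ has no atoms if $q=1$, and has a Lebesgue density if $q\ge2$.

**Condition 2.** $q=1$, and each $P_x$ is supported on a subinterval of $[-B_0,B_0]$, on which it has a density with values in $[c_0,c_1]\subset(0,\infty)$.

**Condition 3.** $|g^*(x,\eta)-g^*(x',\eta)|\le K\|x-x'\|$ for all $x,x',\eta$.

Our first theorem needs neither smoothness nor symmetry.

**Theorem 1.** *Suppose Condition 1 holds and $q=1$. Then*
$$\mathcal C_\alpha\le\frac{1-\alpha}{2}\quad(0\le\alpha<1),\qquad\lim_{\alpha\downarrow0}\mathcal C_\alpha=\mathcal C_0=\frac12.$$
*Moreover, for every nondecreasing concave Lipschitz function $\chi$ on $[0,1]$,*
$$\inf_{(g_n)}\liminf_{n\to\infty}\mathbb E\,\chi\{\mathrm{cp}_0(g_n,X)\}=\int_0^1\chi(t)\,dt,\tag{2}$$
*where the infimum is over WGR-consistent sequences.*

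By (2), the least favorable distribution of the conditional coverage is uniform. The generators used for the upper bounds have exactly the correct regression function.

In particular, the average conditional Wasserstein distance is not bounded by the joint one, even when the means agree. That inequality appears in the proof of Lemma 4 of Song et al. (2023). Our proofs do not use their error bounds.

**Theorem 2.** *Under Conditions 1–3, there is a constant $C=C(c_0,c_1,K)$ such that, for every generator $g$ and every $\alpha\in[0,1)$,*
$$\mathrm{CP}_\alpha(g)\ge\frac{1-\alpha}{2}-C\Big\{\alpha^2\log\frac e\alpha+W_1(P_{X,g},P_{X,Y})+\mathbb E|\mu_g(X)-\mu(X)|\Big\}.$$
*The first term in braces is zero at $\alpha=0$. Consequently,*
$$0\le\frac{1-\alpha}{2}-\mathcal C_\alpha\le C\alpha^2\log\frac e\alpha.$$

No regularity is required of $g$. The bound therefore holds for the fitted WGR network at every sample size, however it was trained.

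We next show that ordinary networks exhibit the loss of coverage. Let $\mathcal{NN}(W,H)$ denote the ReLU networks on $\mathbb R^{d+1}$ with width at most $W$ and at most $H$ hidden layers. Let $V_H(x)$ be the $H$-fold iterate of the tent map $z\mapsto1-|2z-1|$, evaluated at $x_1$. Put
$$s_H(x,\eta)=\max\{-V_H(x),\min(2^H\eta,V_H(x))\}.$$
The use of tent maps to produce nearly independent coordinates follows Bailey and Telgarsky (2018).

**Theorem 3.** *Let $q=1$, let $\eta$ be uniform on $[-1,1]$, and let $X$ have a Lipschitz density on $[0,1]^d$. Suppose $g^*$ is $\beta$-Hölder, is strictly increasing in $\eta$, and satisfies $g^*(x,\eta)+g^*(x,-\eta)=2\mu(x)$. Suppose also that each $P_x$ has a density bounded by $c_1$.*

*If $g\in\mathcal{NN}(W,H_0)$ and $\|g-g^*\|_\infty\le\epsilon$, then $g_H(x,\eta)=g(x,s_H(x,\eta))$ belongs to $\mathcal{NN}(W\vee(d+3),H_0+H+1)$, and*
$$\|\mu_{g_H}-\mu\|_\infty\le\epsilon,\qquad W_1(P_{X,g_H},P_{X,Y})\le\epsilon+C2^{-(\beta\wedge1)H},$$
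$$\sup_{0\le\alpha<1}\mathrm{CP}_\alpha(g_H)\le\tfrac12+2c_1\epsilon+C2^{-H}.$$
*The constant $C$ does not depend on $g$ or $H$.*

For comparison, Theorems 1 and 2 of Song et al. state the rate $n^{-a}$ up to logarithms, where $a=\beta/[2\beta+\{3(m+d)\}\vee\{2\beta(d+q+1)\}]$. The uniform approximation error of their network class NG 1 is $n^{-3a}$ up to logarithms (Jiao et al., 2023, Corollary 3.1). Halving its depth parameter changes this error by a constant factor and frees a number of layers of order $\log n\log\log n$.

In the setting of Theorem 3, their class therefore contains networks with excess objective $n^{-3a}$, up to logarithms, and coverage at most $1/2+o(1)$ at every nominal level.

### 3.3 Higher moments and vector responses

Define $\mathcal C_{\alpha,k}$ in the same way as $\mathcal C_\alpha$, but restrict the infimum to generators with values in $[-B_0,B_0]$ such that
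$$\mathbb E\Big|\int y^j\,d(Q_{g_n,X}-P_X)\Big|^2\to0,\qquad j=1,\dots,k.$$
This corresponds to using a least squares loss for each of $Y,Y^2,\dots,Y^k$.

**Theorem 4.** *Under Conditions 1 and 2, for $0<\alpha\le1/2$ and $k\ge1$,*
$$\frac{c_0^2\,\alpha}{1024\,c_1^2\,(k+6)}\le1-\alpha-\mathcal C_{\alpha,k}\le\frac{4\pi B_0c_1}{k+1}.$$

The right-hand inequality is a moment bound of the classical Chebyshev–Markov–Stieltjes type. The left-hand inequality shows that matching the joint distribution does not make the quantile errors cancel over $x$. It holds for every distribution satisfying the conditions.

For a norm on $\mathbb R^q$, consider the smallest closed ball centered at $\mu_g(x)$ with $Q_{g,x}$-probability at least $1-\alpha$. Let $\mathcal C_\alpha^{\rm ball}$ be its guaranteed coverage.

**Theorem 5.** *Under Condition 1, for every $q\ge1$, every norm and every $0<\alpha<1$,*
$$\mathcal C_0\le\frac12,\qquad\mathcal C_\alpha^{\rm ball}\ge\frac{1-\alpha}{2}.$$
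*If each $P_x$ is centrally symmetric, then $\mathcal C_\alpha^{\rm ball}=(1-\alpha)/2$. If in addition $q\ge2$, then $\mathcal C_0=0$.*

The lower bound for balls adapts the factor-of-two argument for averaged $p$-values (Rüschendorf, 1982; Meng, 1994). That argument uses nested regions. The intervals in Theorem 1 need not be nested, which is why Lemma 1 is needed.

## 4 Examples

Condition 1 is assumed throughout this section.

**Gaussian errors.** Let $P_x=N(\mu(x),s^2(x))$ with $\inf_x s(x)>0$. This includes Models 1 and 2 of Song et al. (2023). Put $\lambda=\sqrt{2/\pi}/(1-\alpha)$, and apply Lemma 2 at each $x$ with $\Lambda=\lambda/s(x)$, $b=0$ and $r=zs(x)$. Then $\rho=\lambda\kappa z$ and $\mathcal E_2=2\lambda\,\mathbb E(|Z|-z)_+$, where $Z$ is standard normal.

Along a WGR-consistent sequence, the averages of $\mathcal E_3$ and $\mathcal E_4$ tend to zero, by Lemma 4 in Appendix C and by (1). Together with Theorem 1, this gives the following bounds.

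| Nominal level | $z$ | $\mathcal E_1+\mathcal E_2$ | Lower bound on $\mathcal C_\alpha$ | Upper bound |
|---|---|---|---|---|
| 0.95 | 3 | $<0.019$ | 0.456 | 0.475 |
| 0.99 | 4 | $<0.002$ | 0.493 | 0.495 |

**No least squares loss.** Write $P_x$ as a mixture of point masses and apply Lemma 3 in Appendix C. The resulting generators converge in joint Wasserstein distance and have coverage zero. The least squares loss thus raises the guarantee for the full range from $0$ to $1/2$.

**Very skewed errors.** Fix $0<\gamma<\alpha/2$ and let $U$ be uniform on $[0,1]$. Let the error be $U$ with probability $1-\gamma$ and $-U(1-\gamma)/\gamma$ otherwise. Conditioning on $U$ gives mean-zero laws for which $I_\alpha$ is a single point, so Lemma 3 gives $\mathcal C_\alpha=0$. Hence the limit in Theorem 1 is not uniform over distributions, and the constant in Theorem 2 cannot be universal.

## 5 Conclusions

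We have shown that the WGR criterion certifies about half the nominal coverage of its high-level prediction intervals. Additional moments improve the guarantee, but under Condition 2 no finite number of them restores the nominal level. This supports using a conditional scoring rule or a separate calibration step when coverage matters.

The lower bounds apply to the fitted estimator. The upper bounds describe what the criterion can certify. They do not assert that a particular training algorithm selects a least favorable generator, and regularity in $x$ may lead to better coverage in practice. The exact value of $\mathcal C_\alpha$ for fixed $\alpha>0$, within the gap left by Theorem 2, remains open.

# Appendices

## A Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Translate so that $\mu=0$. Write $T=T_\nu$, and let $F$ be the distribution function of $\nu$.

*Step 1. The nested intervals.* Put $\Gamma(s)=\int_{F(0)}^sF^{-1}(w)\,dw$, so that $G=\Gamma\circ F$. The function $\Gamma$ is continuous, strictly decreasing on $[0,F(0)]$ and strictly increasing on $[F(0),1]$. Also $\Gamma(0)=\Gamma(1)$.

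Index its sublevel sets $[u(t),v(t)]$ by their length $t\in[0,1]$. The functions $-u$ and $v$ are strictly increasing, and they are 1-Lipschitz because $v(t)-u(t)=t$. Define a continuous function $\tau$ on $[0,1]$ by $\tau(u(t))=\tau(v(t))=t$. Since $F(Z)$ is uniform, $T=\tau\circ F$. This proves part 1 and shows that $T(0)=0$.

For $0<t<1$, put
$$a_t=-F^{-1}(u(t))>0,\qquad b_t=F^{-1}(v(t))>0,\qquad p_t=\frac{a_t}{a_t+b_t}.$$
Then $T(-a_t)=T(b_t)=t$. Since $\Gamma'=F^{-1}$ outside a countable set, differentiating $\Gamma(u(t))=\Gamma(v(t))$ gives
$$v'(t)=p_t,\qquad-u'(t)=1-p_t\qquad\text{for almost every }t.\tag{A.1}$$

*Step 2. Reduction to two atoms.* The point $(\delta,S)$ is the mean of a random point on the graph of $T$ over $I$, so it lies in the convex hull of that graph. Every point in the convex hull of a connected planar set is a convex combination of two of its points (Rockafellar and Wets, 1998, Theorem 2.29). We may therefore keep $(\delta,S)$ fixed, assume that $M$ has at most two atoms, and shrink $I$ to their convex hull.

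If the atoms are both nonnegative or both nonpositive, then $\int|y|\,dM=|\delta|$. This gives $S=0$ in part 2 and $S\le\Lambda|\delta|$ in part 3, and both claims follow.

*Step 3. Atoms on opposite sides.* Let $M$ have mass $p$ at $b>0$ and mass $1-p$ at $-a<0$, so that $p=(a+\delta)/(a+b)$. By reflection, assume $t_1:=T(-a)\le t_2:=T(b)$. By (A.1),
$$S=t_1+p(t_2-t_1),\qquad\nu(I)=v(t_2)-u(t_1)=t_1+\int_{t_1}^{t_2}p_t\,dt.$$
Using $(1-p_t)a_t=p_tb_t$, we obtain
$$(a+b)\{S-\nu(I)\}=\int_{t_1}^{t_2}\{\delta-(1-p_t)(a_t-a)-p_t(b-b_t)\}\,dt.\tag{A.2}$$
For $t_1<t<t_2$ we have $a_t>a$ and $b_t<b$. This proves part 2.

In part 3, we also have $a_t-a\ge(t-t_1)/\Lambda$ and $b-b_t\ge(t_2-t)/\Lambda$. The integrand in (A.2) is therefore at most $\delta-\min(t-t_1,t_2-t)/\Lambda$. With $w=t_2-t_1$, the integral is at most
$$\delta w-\frac{w^2}{4\Lambda}\le\Lambda\delta^2.$$
Since $S\le\Lambda(a+b)$, it follows that $S\{S-\nu(I)\}\le\Lambda^2\delta^2$. This proves part 3 when $S>\Lambda|\delta|$. Otherwise the claimed bound is nonpositive. ∎

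### Proof of Lemma 2

Write $Q=(1-\alpha)Q^\alpha+\frac\alpha2(Q_-+Q_+)$, where $Q_\pm$ are the normalized upper and lower quantile tails. Put $d_\pm=\operatorname{mean}(Q_\pm)-\operatorname{mean}(Q)$. Since $d_-\le0\le d_+$,
$$|\operatorname{mean}(Q^\alpha)-\operatorname{mean}(Q)|=\kappa|d_-+d_+|\le\kappa\max_\pm|d_\pm|.\tag{A.3}$$
Let $\epsilon=|\operatorname{mean}(Q)-\mu|$ and $\delta=\operatorname{mean}(Q^\alpha)-\operatorname{mean}(\nu^\alpha)$. Then
$$|\delta|\le b+(1+\kappa)\epsilon+\kappa\max_\pm\int|y-\mu|\,dQ_\pm.$$
Because $Q_\pm\le(2/\alpha)Q$ and $(1-\alpha)(1+\kappa)\le1$, this implies
$$(1-\alpha)(\Lambda|\delta|-\rho)_+\le\Lambda\epsilon+\Lambda\int(|y-\mu|-r)_+\,dQ.\tag{A.4}$$

The law $Q^\alpha$ is carried by $I=I_\alpha(Q)$. Apply Lemma 1 to $\nu^\alpha$ and $Q^\alpha$. The properties of $h$ and Jensen's inequality give
$$\nu(I)\ge(1-\alpha)\nu^\alpha(I)\ge(1-\alpha)\int h_\rho(T)\,dQ^\alpha-2(1-\alpha)(\Lambda|\delta|-\rho)_+.$$
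The first term on the right is at least $\int h_\rho(T)\,dQ-\alpha h_\rho(1)$. By (A.4), $\nu(I)\ge\int\Phi\,dQ-\mathcal E_4$.

Finally, $T$ is uniform under $\nu^\alpha$ and equals one on the tails removed from $\nu$. Hence
$$\int\Phi\,d\nu=(1-\alpha)\int_0^1h_\rho(s)\,ds-\mathcal E_2=\frac{1-\alpha}{2}-\mathcal E_1-\mathcal E_2.\qquad∎$$

## B Proofs of the main theorems

We use Lemmas 3–6 from Appendix C. When $q=1$, $F_x$ denotes the distribution function of $P_x$.

### Proof of Theorem 1

*Step 1. Upper bounds.* Apply Lemma 5 to $P_x$. It expresses $P_x$ as an equally weighted mixture of the laws $P_x(\cdot\mid A_{x,j})$, $j\le N$. Each has mean $\mu(x)$, and the closed convex hull of the support of the $j$th has $P_x$-probability at most $j/N$. Lemma 3 gives a WGR-consistent sequence with
$$\limsup_n\mathbb E\,\chi\{\mathrm{cp}_0(g_n,X)\}\le\frac1N\sum_{j=1}^N\chi(j/N).$$
Letting $N\to\infty$ proves the upper bound in (2). This argument is valid for every $q$.

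For $0<\alpha'<\alpha$, apply Lemma 5 to $P_x^{\alpha'}$ instead, and use the components
$$M_{x,j}=\{P_x-(1-\alpha')P_x^{\alpha'}\}+(1-\alpha')P_x^{\alpha'}(\cdot\mid A_{x,j}).$$
They have mean $\mu(x)$ and average to $P_x$. The law $M_{x,j}$ has mass $\alpha'/2<\alpha/2$ on each side of the interval $K_{x,j}\cap I_{\alpha'}(P_x)$. This interval therefore contains $I_\alpha(M_{x,j})$, and its $P_x$-probability is at most $(1-\alpha')j/N$. Lemma 3 gives
$$\mathcal C_\alpha\le(1-\alpha')\frac{N+1}{2N}.$$
Now let $N\to\infty$ and $\alpha'\uparrow\alpha$.

*Step 2. Lower bounds.* We may assume that $\chi$ is 1-Lipschitz. Put $T_x=T_{P_x}$, and let $\omega_x\le1$ be the larger of the moduli of continuity of $F_x$ and $T_x$. Then $\omega_x(s)\to0$ as $s\downarrow0$.

Take a WGR-consistent sequence and $\alpha>0$. Write $Q=Q_{g_n,x}$ and $\delta_n(x)=\operatorname{mean}(Q^\alpha)-\mu(x)$. Part 2 of Lemma 1, applied to the translate of $Q^\alpha$ by $-\delta_n(x)$, gives
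$$\mathrm{cp}_\alpha(g_n,x)\ge\int T_x\,dQ^\alpha-2\omega_x(|\delta_n|)\ge\int T_x\,dQ-\alpha-2\omega_x(|\delta_n|).$$
By Jensen's inequality,
$$\chi\{\mathrm{cp}_\alpha(g_n,x)\}\ge\int\chi(T_x)\,dQ-\alpha-2\omega_x(|\delta_n|).\tag{B.1}$$
By Lemmas 1 and 4, the average over $x$ of the integral tends to $\int_0^1\chi$.

The measure $Q-(1-\alpha)Q^\alpha$ has mass $\alpha$ and is dominated by $Q$. Hence
$$(1-\alpha)|\delta_n(x)|\le|\mu_{g_n}(x)-\mu(x)|+\sqrt\alpha+\int(|y-\mu(x)|-\alpha^{-1/2})_+\,dQ.$$
By Lemma 4, $\limsup_n\mathbb E|\delta_n(X)|\le r_\alpha$, where
$$r_\alpha=\frac{\sqrt\alpha+\mathbb E(|Y-\mu(X)|-\alpha^{-1/2})_+}{1-\alpha}\to0\qquad(\alpha\downarrow0).$$
Since $\omega_x(|\delta|)\le\omega_x(s)+|\delta|/s$, taking $s=\sqrt{r_\alpha}$ in (B.1) yields
$$\liminf_n\mathbb E\,\chi\{\mathrm{cp}_\alpha(g_n,X)\}\ge\int_0^1\chi-\alpha-2\,\mathbb E\,\omega_X(\sqrt{r_\alpha})-2\sqrt{r_\alpha}.$$
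The error does not depend on the sequence, and it tends to zero as $\alpha\downarrow0$ by dominated convergence. Since $\mathrm{cp}_0\ge\mathrm{cp}_\alpha$, this proves (2). The choice $\chi(t)=t$ proves the remaining claims. ∎

### Proof of Theorem 2

Put $\Lambda=2c_1(1+\sqrt{c_1/c_0})$ and $\alpha_0=c_0/(2\Lambda)<1/2$. For $\alpha>\alpha_0$, the claim holds once $C$ is large enough to make the bound negative.

Let $0<\alpha\le\alpha_0$. The support of $P_x$ has length at most $1/c_0$. By (A.3) and Lemma 6, Lemma 2 applies at every $x$ with
$$r=1/c_0,\qquad b=\kappa/c_0,\qquad\rho=2\Lambda\kappa/c_0\in[\alpha,\alpha/\alpha_0].$$
Thus $\mathcal E_2=0$ and $\mathcal E_1\le C\alpha^2\log(e/\alpha)$.

The function $\mu$ is $K$-Lipschitz. By Lemma 6, the resulting function $\Phi(x,y)$ is $4\Lambda$-Lipschitz in $y$ and $8\Lambda K$-Lipschitz in $x$. The average of $\mathcal E_3$ therefore satisfies
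$$\int\Phi\,d(P_{X,Y}-P_{X,g})\le4\Lambda(1+2K)\,W_1(P_{X,g},P_{X,Y}).$$
Averaging Lemma 2 over $x$ proves the inequality. The case $\alpha=0$ follows from $\mathrm{CP}_0\ge\mathrm{CP}_\alpha$. The bounds on $\mathcal C_\alpha$ follow from (1) and Theorem 1. ∎

### Proof of Theorem 3

Let $\sigma(z)=z_+$. On $[0,1]$ the tent map equals $2\sigma(z)-4\sigma(z-1/2)$, and
$$s_H=\sigma(2^H\eta+V_H)-\sigma(2^H\eta-V_H)-\sigma(V_H).$$
Each of the first $H$ layers uses two units for the tent map and $d+1$ units to carry $x$ and $\eta+1$. One more layer carries $x$ and the three displayed units. This gives the stated network size.

Since $s_H$ is odd in $\eta$, the generator $g^*(x,s_H(x,\eta))$ has mean $\mu(x)$. It differs from $g_H$ by at most $\epsilon$, which proves the first bound.

Suppose $\phi(x,v)$ is bounded and $\gamma$-Hölder in $x$, uniformly in $v$, with $\gamma\le1$. Then
$$\Big|\mathbb E\,\phi(X,V_H(X))-\mathbb E\int_0^1\phi(X,v)\,dv\Big|\le C2^{-\gamma H}.\tag{B.2}$$
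To see this, let $p$ be the density of $X$. On each dyadic interval of length $2^{-H}$, replace $x_1$ in $p(x)\phi(x,v)$ by the left endpoint. Both integrals change by $O(2^{-\gamma H})$. They then coincide, because $V_H$ maps that interval affinely onto $[0,1]$.

Outside an event of probability $2^{-H}$, we have $s_H=\operatorname{sign}(\eta)V_H$. For a 1-Lipschitz function $f$ with $f(0)=0$, apply (B.2) to
$$\phi(x,v)=\tfrac12\{f(x,g^*(x,v))+f(x,g^*(x,-v))\}.$$
The constant is uniform in $f$, so Kantorovich duality gives the Wasserstein bound.

Finally, $g_H(x,\cdot)$ takes values in $[g^*(x,-V_H)-\epsilon,\;g^*(x,V_H)+\epsilon]$. This interval has $P_x$-probability at most $V_H(x)+2c_1\epsilon$. Apply (B.2) with $\phi(x,v)=v$. ∎

### Proof of Theorem 4

*Step 1. The deficit is at most of order $1/k$.* For every arc $A$ of $\mathbb R/2\pi\mathbb Z$, Selberg's construction gives trigonometric polynomials $S^-\le1_A\le S^+$ of degree at most $k$ with
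$$\frac1{2\pi}\int_0^{2\pi}(S^+-S^-)=\frac2{k+1}$$
(Montgomery, 1994, Chapter 1). Take $A=\{\theta:B_0\cos\theta\le t\}$, pass to even parts, and substitute $y=B_0\cos\theta$. We obtain polynomials of degree at most $k$ with $p_t^-\le1_{(-\infty,t]}\le p_t^+$ on $[-B_0,B_0]$ and
$$\int(p_t^+-p_t^-)\,dP_x\le\epsilon_k:=\frac{2\pi B_0c_1}{k+1}.$$

Given an admissible sequence, pass to a subsequence that attains the lower limit of the coverage and whose first $k$ conditional moments converge for almost every $x$. For these $x$ and every $t$,
$$\limsup_n|Q_{g_n,x}(-\infty,t]-F_x(t)|\le\epsilon_k.$$
Since $F_x$ is continuous, $\liminf_n\mathrm{cp}_\alpha(g_n,x)\ge1-\alpha-2\epsilon_k$. Fatou's lemma gives the right-hand inequality.

*Step 2. A perturbation that preserves $k$ moments.* Choose $N\equiv2\pmod4$ with $k+3\le N\le k+6$; then $N\ge6$. Put $\psi(z)=(1-z^2)\sin(N\arcsin z)$ on $[-1,1]$, and $\psi=0$ elsewhere.

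For a polynomial $p$ of degree at most $k-1$,
$$\int p\psi\,dz=\int_0^\pi p(\cos\theta)\sin^3\theta\,\sin(N\theta)\,d\theta=0,\tag{B.3}$$
because $p(\cos\theta)\sin^3\theta$ is a sine polynomial of degree less than $N$. On $(-1,1)$,
$$\psi'(z)=-2z\sin(N\arcsin z)+N\sqrt{1-z^2}\cos(N\arcsin z).$$
The Cauchy–Schwarz inequality gives $|\psi'|\le N$. On $[0,1/N]$ we have $N\arcsin z\le\pi/3$, and hence $\psi'\ge N/4$.

Fix $x$, and put
$$l=F_x^{-1}(\alpha/2),\qquad w=\frac{\alpha}{4c_1},\qquad D(y)=\frac{c_0w}{2N}\,\psi\Big(\frac{y-l}{w}+\frac1{2N}\Big).$$
The function $D$ is supported in $[l-2w,l+2w]$. This interval lies in the support of $P_x$ and strictly below its $(1-\alpha/2)$-quantile.

Since $|D'|\le c_0/2$, the functions $F_x\pm D$ are distribution functions, with densities in $[c_0/2,2c_1]$ on the support of $P_x$. Call the corresponding laws $M_{x,\pm}$. They average to $P_x$ and share its upper quantile. By (B.3) and integration by parts, they also share its first $k$ moments.

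*Step 3. The loss of coverage.* Let $l_\pm$ be the $(\alpha/2)$-quantiles of $M_{x,\pm}$. The bounds on $\psi'$ give
$$\frac{c_0w}{16N}\le D(l)\le\frac{c_0w}{4N}.$$
Consequently $l_+<l<l_-$, and
$$\frac{D(l)}{2c_1}\le|l_\pm-l|\le\frac{2D(l)}{c_0}\le\frac{w}{2N}.$$
In particular $D'\ge c_0/8$ on $[l_+,l_-]$. Therefore
$$F_x(l_+)+F_x(l_-)-\alpha=D(l_-)-D(l_+)\ge\frac{c_0D(l)}{8c_1}\ge\frac{c_0^2\alpha}{512c_1^2N}.$$
The average coverage of the two components falls short of $1-\alpha$ by half of the left-hand side. Lemma 3, applied to this mixture, completes the proof. ∎

### Proof of Theorem 5

The bound $\mathcal C_0\le1/2$ was obtained in Step 1 of the proof of Theorem 1.

Let $R_x$ be the distribution function of $\|Y-\mu(x)\|$ under $P_x$, for the chosen norm. It is continuous; write $\omega_x$ for its modulus of continuity. Let $r$ be the radius of the generated ball, and put $\delta=\|\mu_g(x)-\mu(x)\|$ and $t=R_x(r+\delta)$.

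The generated ball contains $\{y:\|y-\mu(x)\|\le r-\delta\}$, so its coverage is at least $t-\omega_x(2\delta)$. On the generated ball, the function
$$\Psi(x,y)=\{1-\alpha-R_x(\|y-\mu(x)\|)\}_+$$
is at least $(1-\alpha-t)_+$. Hence $\int\Psi\,dQ_{g,x}\ge(1-\alpha)(1-\alpha-t)$, and the coverage is at least
$$1-\alpha-\frac1{1-\alpha}\int\Psi(x,y)\,Q_{g,x}(dy)-\omega_x(2\delta).$$
Along a WGR-consistent sequence, the average of the last term tends to zero. By Lemma 4, the average of the integral tends to $\mathbb E\Psi(X,Y)=(1-\alpha)^2/2$. This proves the lower bound.

Now suppose $P_x$ is symmetric, and put $S_y=\frac12(\delta_y+\delta_{2\mu(x)-y})$. Let $B_x$ be a ball about $\mu(x)$ of $P_x$-probability $1-\alpha$. Then $P_x$ is the mixture of the laws
$$(1-\alpha)S_y+P_x|_{B_x^c},\qquad y\sim P_x(\cdot\mid B_x).$$
Each has mean $\mu(x)$, and its generated ball has coverage at most $R_x(\|y-\mu(x)\|)$. This quantity is uniform on $[0,1-\alpha]$, so Lemma 3 gives the matching upper bound.

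Finally, $P_x$ is also the mixture of the laws $S_y$ with $y\sim P_x$. Their convex hulls are segments, which are $P_x$-null when $q\ge2$. Lemma 3 gives $\mathcal C_0=0$. ∎

## C Supporting lemmas

The first two lemmas are forms of standard facts about purification and stable convergence.

**Lemma 3.** *Assume Condition 1. Let $M_{x,v}$ be a probability kernel with $\int_0^1M_{x,v}\,dv=P_x$, and let $\phi_0(x,v)$ be bounded and measurable. There are Borel maps $v_n$ and generators $g_n$ with $Q_{g_n,x}=M_{x,v_n(x)}$ such that*
$$W_1(P_{X,g_n},P_{X,Y})\to0,\qquad\mathbb E\,\phi_0(X,v_n(X))\to\mathbb E\int_0^1\phi_0(X,v)\,dv.$$

*Proof.* Partition $\mathcal X$ into $n$ sets of probability $1/n$, and let $v_n$ take independent uniform values on them. Put $Z_n(\phi)=\int\phi(x,v_n(x))\,P_X(dx)$.

This variable has expectation $\iint\phi\,dv\,dP_X$. For bounded $\phi$, its variance is at most $\|\phi\|_\infty^2/n$. Since $\mathbb E|Z_n(\phi)|\le\iint|\phi|\,dv\,dP_X$, truncation gives convergence in probability for every integrable $\phi$.

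Apply this to $\phi_0$ and to the functions $\int f(x,y)\,M_{x,v}(dy)$. Here $f$ runs over a countable class that determines weak convergence, together with $f(x,y)=\|(x,y)\|$. Along a subsequence, all these limits hold almost surely; fix one such realization. Weak convergence and convergence of the first absolute moment imply convergence in $W_1$ (Villani, 2009, Theorem 6.9). ∎

**Lemma 4.** *Suppose $W_1(P_{X,g_n},P_{X,Y})\to0$. Let $\Phi$ be measurable in $x$ and continuous in $y$, with $|\Phi(x,y)|\le A(x)+C\|y\|$ and $\mathbb EA(X)<\infty$. Then $\int\Phi\,dP_{X,g_n}\to\mathbb E\Phi(X,Y)$.*

*Proof.* The measures have the same $X$-marginal, and $\|y\|$ is uniformly integrable under them. By truncation we may assume that $\Phi$ is bounded.

The Scorza-Dragoni theorem gives a compact set $A_\epsilon$ with $P_X(A_\epsilon)>1-\epsilon$ such that $\Phi$ is continuous on $A_\epsilon\times\mathbb R^q$. Extend this restriction to a continuous function with the same bound. The integrals of the extension converge, and each differs from the corresponding integral of $\Phi$ by at most $2\epsilon\|\Phi\|_\infty$. ∎

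**Lemma 5.** *Let $\nu$ be a law on $\mathbb R^q$ with finite mean that gives no mass to spheres or hyperplanes, and let $N$ be a power of two. There are a Borel partition $A_1,\dots,A_N$ and closed convex sets $K_j\supseteq A_j$ such that*
$$\nu(A_j)=1/N,\qquad\operatorname{mean}\{\nu(\cdot\mid A_j)\}=\operatorname{mean}(\nu),\qquad\nu(K_j)\le j/N.$$
*For a kernel $x\mapsto\nu_x$, the sets can be chosen measurably in $x$.*

*Proof.* We use the first-order condition of median regression (Koenker and Bassett, 1978), with $\|y\|^2$ as the response. The function
$$J(a,b)=\int\Big(\big|\|y\|^2-a-b^\top y\big|-\|y\|^2\Big)\,\nu(dy)$$
is finite and convex. By dominated convergence, for $(a,b)\ne0$,
$$\lim_{s\to\infty}\frac{J(sa,sb)}{s}=\int|a+b^\top y|\,d\nu>0.$$
Thus $J$ attains its minimum. It is differentiable because spheres and points are null, and at a minimizer
$$\int\operatorname{sign}(\|y\|^2-a-b^\top y)\,(1,y)\,d\nu=0.$$
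Hence the ball $\{\|y\|^2\le a+b^\top y\}$ and its complement each have probability $1/2$ and the same mean as $\nu$.

Repeat this construction within each part, always listing the inner part first. After $\log_2N$ rounds we obtain $A_1,\dots,A_N$. Let $K_j$ be the intersection of the balls inside which $A_j$ was placed, or $\mathbb R^q$ if there are none. For $i>j$, the split separating the two sets put $A_j$ inside a ball and $A_i$ outside it. Thus $K_j\cap A_i=\emptyset$, and $\nu(K_j)\le j/N$.

At each split the minimizer can be selected measurably in $x$ (Rockafellar and Wets, 1998, Theorem 14.37). ∎

**Lemma 6.** *Assume Conditions 2 and 3. Let $0<\alpha\le1/2$ and $\Lambda=2c_1(1+\sqrt{c_1/c_0})$. Then $T_{P_x^\alpha}(y)$ is $\Lambda$-Lipschitz in $y$ and $3\Lambda K$-Lipschitz in $x$.*

*Proof.* Use the notation of Step 1 of the proof of Lemma 1 for the trimmed law, centered at its mean. Its density lies in $[c_0,c_1]/(1-\alpha)$. The first moments on $[-a_t,0]$ and $[0,b_t]$ balance, so
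$$c_0b_t^2\le c_1a_t^2,\qquad c_0a_t^2\le c_1b_t^2.$$
With $\theta=1+\sqrt{c_1/c_0}$, it follows that $p_t$ and $1-p_t$ are at least $1/\theta$. By (A.1), $\tau$ is $\theta$-Lipschitz. The trimmed distribution function is $2c_1$-Lipschitz, which proves the first claim.

Now put $\epsilon=K\|x-x'\|$. By Condition 3, the trimmed quantile functions at $x$ and $x'$ differ by at most $\epsilon$. The trimmed distribution functions therefore differ by at most $2c_1\epsilon$.

For $0<t<1$, $u(t)$ is the zero of
$$u\mapsto\frac1t\int_u^{u+t}F^{-1}(s)\,ds-\int_0^1F^{-1}(s)\,ds.$$
This function has slope at least $1/(2c_1)$ and changes by at most $2\epsilon$ when $x$ is replaced by $x'$. Thus $u(t)$ and $v(t)$ change by at most $4c_1\epsilon$, and by continuity this also holds at $t=0,1$.

If $T_{P_x^\alpha}(y)=t$, the trimmed distribution function at $(x',y)$ is consequently within $6c_1\epsilon$ of a point at which the function $\tau$ for $x'$ equals $t$. Hence $|T_{P_{x'}^\alpha}(y)-t|\le6c_1\theta\epsilon=3\Lambda\epsilon$. ∎
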